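# THE SECOND TERM IN THE CONVERGENCE RATE OF GRADIENT-BASED ADAPTIVE ESTIMATORS AT MOST SMALL GAINS

Claude

*Autonomous unpublished manuscript*

**Abstract** The almost sure convergence rate of the homogeneous LMS algorithm with gain $\mu$ is studied for stationary ergodic regressors with finite fourth moments. In place of mixing or boundedness, the covariance estimated from $m$ samples is assumed to have root mean square error $O(m^{H-1})$, where $1/2\le H<1$. When the least covariance eigenvalue $\alpha$ is simple and a uniform integrability condition holds, the correction to the classical rate $\mu\alpha$ is found explicitly, with error $o(\mu^{3-2H})$. To this accuracy the corrected rate is guaranteed at every small gain, and it is the true rate outside a set of gains of density zero. That set cannot in general be removed. For $\alpha$ of any multiplicity, the error in $\mu\alpha$ is, in the same sense, $O(\mu^{1/H})$, with a squared logarithmic factor when $H=1/2$. For $H>1/2$ the power $1/H$ is optimal.

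**Keywords** adaptive systems; LMS algorithm; convergence rate; Lyapunov exponents; long-range dependence.

## 1. INTRODUCTION

An adaptive linear estimator observes scalars $y_k$ and regression vectors $X_k\in\mathbb R^N$, and adjusts an estimate $\hat\theta_k$ so that $X_k'\hat\theta_k$ predicts $y_k$. The LMS algorithm does this by a gradient step with fixed gain $\mu>0$,

$$\hat\theta_{k+1}=\hat\theta_k+\mu X_k(y_k-X_k'\hat\theta_k). \tag{1.1}$$

The influence of the initial error is described by the homogeneous equation

$$v_{k+1}=(I-\mu X_kX_k')v_k. \tag{1.2}$$

We write $\gamma(\mu)$ for its almost sure exponent, so that the slowest solutions have size $e^{k\gamma(\mu)+o(k)}$.

Bitmead, Anderson and Ng (1984) proved that

$$\gamma(\mu)\le-\mu\alpha+o(\mu),\qquad \alpha=\lambda_{\min}(E[X_kX_k']), \tag{1.3}$$

when $X_k$ is bounded and the entries of $X_kX_k'$ have spectral densities twice differentiable at zero. They cautioned that the estimate might be conservative. It also assigns the same rate to all inputs with a given covariance matrix, whatever their dependence in time.

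Later work falls broadly into two groups. The first weakens the conditions for stability. Györfi and Walk (1996) obtain almost sure stability at small gains from stationarity, ergodicity and a finite positive definite covariance alone; see also Solo (1997) and Li and Wu (2026). Stability of moments is treated by Guo, Ljung and Wang (1997) for weakly dependent data and by Durmus et al. (2021) for Markov data. These results cover wide classes of signals, but they bound the rate without identifying its second term.

The second group computes rates by perturbation. Moustakides (1998) obtains the first-order term by an operator method. The closest result to ours is Theorem 2.4 of Huang, Kontoyiannis and Meyn (2002). It gives the second-order term for the decay of the *mean* of $v_k$, when the data are bounded functions of a geometrically ergodic Markov chain and the covariance eigenvalues are distinct. Expansions of almost sure exponents are known for products of independent matrices (Derrida, Mecheri and Pichard (1987), Comtet et al. (2013)) and for Schrödinger equations with strongly mixing potentials (Sadel and Schulz-Baldes (2008)).

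This paper determines the second term of $\gamma(\mu)$ without independence, Markov structure or mixing. The regressors may be unbounded and may have long memory, in which case the term can be a fractional power of $\mu$. We require finite fourth moments, a growth condition on the partial sums of $X_kX_k'$, and simplicity of $\alpha$. The formula is an upper bound at all small gains and an equality at most of them, and an example shows that the exceptions are real. For repeated $\alpha$ we bound the error in (1.3), with the optimal power of $\mu$ under long memory. We then consider what the formula says about the choice of inputs.

## 2. QUANTIFICATION OF THE RATE BEYOND FIRST ORDER

Throughout, $\{A_k\}$ is a stationary ergodic sequence of real symmetric nonnegative definite $N\times N$ matrices with $E\|A_0\|^2<\infty$, where $\|\cdot\|$ is the spectral norm. For LMS, $A_k=X_kX_k'$ and the moment condition is $E|X_0|^4<\infty$. Choose orthonormal coordinates in which

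$$\bar A=EA_0=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad \alpha=\lambda_1\le\dots\le\lambda_N.$$

Superscripts $i,j$ denote components in these coordinates. Put

$$\tilde A_k=A_k-\bar A,\qquad S_m=\sum_{k=1}^m\tilde A_k,\qquad P_n(z)=(I-zA_n)\cdots(I-zA_1).$$

We allow the gain $z$ to be complex. The exponent is defined by the following result.

**Theorem 1** (Furstenberg and Kesten (1960))

For each $z$, almost surely,

$$\gamma(z):=\lim_n\frac1n\log\|P_n(z)\|=\lim_n\frac1nE\log\|P_n(z)\|=\inf_n\frac1nE\log\|P_n(z)\|, \tag{2.1}$$

the value $-\infty$ being allowed.

Fix $H\in[1/2,1)$. Dependence in time will be restricted by one of two conditions, the second of which implies the first.

**(V)** $E\|S_m\|^2=O(m^{2H})$.

**(U)** The variables $m^{-2H}\max_{k\le m}\|S_k\|^2$, $m\ge1$, are uniformly integrable.

We shall first bound $\gamma$ from above in the sectors $\Sigma_\theta=\{z\ne0:|\arg z|\le\theta\}$, $\theta<\pi/2$. We then show that such bounds force matching lower bounds at most real gains. The three lemmas are proved in the appendix.

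The first bound is not asymptotic and uses neither condition. Let

$$V_m=\Big(\sum_{i,j}\max_{k\le m}E|S_k^{ij}|^2\Big)^{1/2}.$$

**Lemma 1**

Let $n=2^J$. If $z>0$ and $z\lambda_N<1$, then with $\nu=z/(1-z\alpha)$,

$$\gamma(z)\le\log|1-z\alpha|+\frac{\nu V_n}{n}+\frac{\nu^2}{2}\Big(\sum_{j=0}^{J-1}2^{-j/2}V_{2^j}\Big)^2. \tag{2.2}$$

If $z\in\Sigma_\theta$ and $|z|\lambda_N\le\frac12\cos\theta$, the same holds with $\nu=2|z|/(|1-z\alpha|\cos\theta)$.

The proof repeatedly doubles the block length. It is in the spirit of Young integration and of the dyadic induction used for sums by Peligrad and Utev (2005).

When $\alpha$ is simple the correction can be computed. For $\operatorname{Re}s>0$ define

$$R^{ij}(k)=E[\tilde A_0^{ij}\tilde A_k^{ij}],\qquad g^{ij}(s)=\sum_{k=-\infty}^{\infty}e^{-s|k|}R^{ij}(k).$$

For real $s$, $g^{ij}(s)$ is the integral of a Poisson kernel against the spectral measure of $\tilde A^{ij}_k$, so it is nonnegative. Set

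$$\Phi(z)=-\alpha z+\frac{z^2}{2}\Big[\sum_{j=2}^N g^{1j}\big((\lambda_j-\alpha)z\big)-E(A_0^2)^{11}\Big]. \tag{2.3}$$

This function is analytic for $\operatorname{Re}z>0$.

**Lemma 2**

Suppose that (U) holds and $\alpha$ is simple. Then, uniformly as $z\to0$ in any $\Sigma_\theta$, we have $\Phi(z)+\alpha z=O(|z|^{3-2H})$ and

$$\gamma(z)\le\operatorname{Re}\Phi(z)+o(|z|^{3-2H}). \tag{2.4}$$

Since (2.1) is an infimum, estimates on a block of finite length give only upper bounds. For the other direction we use the subharmonicity of $\gamma$, a tool due to Herman (1983) and Craig and Simon (1983). Convexity of subharmonic means was used to bound exponents from below by Duarte and Klein (2014).

**Lemma 3**

Suppose that (V) holds, and let $q_0=(3-2H)/(2-H)<q\le2$. Let $\Psi$ be analytic for $\operatorname{Re}z>0$, with $\Psi(z)+\alpha z=O(|z|^{q_0})$ as $z\to0$ in every sector $\Sigma_\theta$. There are $\theta<\pi/2$ and $C$, depending only on $H$ and $q$, with the following property. If $\varepsilon,\mu>0$ and

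$$\gamma(z)\le\operatorname{Re}\Psi(z)+\varepsilon|z|^q\qquad(z\in\Sigma_\theta,\ |z|\le3\mu), \tag{2.5}$$

then

$$\frac1\mu\int_\mu^{2\mu}|\gamma(s)-\operatorname{Re}\Psi(s)|\,ds\le C\varepsilon\mu^q. \tag{2.6}$$

A set of gains has *density zero* if its intersection with $(0,\mu)$ has Lebesgue measure $o(\mu)$. We say that a relation holds *for most gains* if it holds as $\mu\to0$ outside such a set. We can now state the main result.

**Theorem 2**

(a) Suppose that (V) holds, with $\alpha$ of any multiplicity. Put $\psi(\mu)=\mu^{1/H}$ if $H>1/2$, and $\psi(\mu)=\mu^2\log^2(1/\mu)$ if $H=1/2$. There is a constant $C$ such that, for all small $\mu$,

$$\gamma(\mu)\le-\alpha\mu+C\psi(\mu),\qquad \frac1\mu\int_\mu^{2\mu}|\gamma(s)+\alpha s|\,ds\le C\psi(\mu). \tag{2.7}$$

(b) Suppose that (U) holds and $\alpha$ is simple. Then, as $\mu\to0$ through all positive values,

$$\gamma(\mu)\le\Phi(\mu)+o(\mu^{3-2H}),\qquad \frac1\mu\int_\mu^{2\mu}|\gamma(s)-\Phi(s)|\,ds=o(\mu^{3-2H}). \tag{2.8}$$

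In particular,

$$\gamma(\mu)=\Phi(\mu)+o(\mu^{3-2H})\quad\text{for most gains.} \tag{2.9}$$

**Proof**

Under (V), $V_m=O(m^H)$. In Lemma 1 take $n$ within a factor of two of $|z|^{-1/H}$. The second term of (2.2) is then $O(|z|^{1/H})$. The third is $O(|z|^2n^{2H-1})$ if $H>1/2$, and $O(|z|^2J^2)$ if $H=1/2$. Hence

$$\gamma(z)\le-\alpha\operatorname{Re}z+C\psi(|z|)$$

for small $z$ in each sector. Let $q=1/H$ if $H>1/2$, and $q=3/2$ if $H=1/2$. Then $q>q_0$, and $\psi(r)/r^q$ is nondecreasing for small $r$. Lemma 3 with $\Psi(z)=-\alpha z$ and $\varepsilon=C\psi(3\mu)/(3\mu)^q$ completes (a).

The first part of (2.8) is contained in Lemma 2. That lemma also gives (2.5), with $\Psi=\Phi$ and $q=3-2H$, for every $\varepsilon>0$ once $\mu$ is small enough. Lemma 3 gives the second part.

Finally, choose positive $\varepsilon_l\to0$ bounding the mean of $|\gamma(s)-\Phi(s)|/s^{3-2H}$ over $[2^{-l},2^{1-l}]$. Remove from this interval the points where the ratio exceeds $\sqrt{\varepsilon_l}$. They occupy a fraction at most $\sqrt{\varepsilon_l}$ of the interval, so the removed set has density zero. This proves (2.9).

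∇∇∇

We next relate the hypotheses to more familiar ones. Spectral densities bounded near zero give (V) with $H=1/2$. Thus, under the assumptions of Bitmead, Anderson and Ng (1984), part (a) reduces the error in (1.3) to $O(\mu^2\log^2(1/\mu))$. Their single-block argument, with the block length optimized, gives $O(\mu^{4/3})$.

Condition (U) is an additional requirement. It holds if $E\|S_m\|^p=O(m^{pH})$ for some $p>2$. Indeed, splitting $[1,k]$ into dyadic blocks bounds the $L^p$ norm of $\max_{k\le2^J}\|S_k\|$ by

$$C\sum_{j\le J}2^{(J-j)/p}2^{jH}=O(2^{JH}).$$

For Gaussian regressors (V) therefore implies (U), because the $L^p$ norms of quadratic Gaussian polynomials are comparable.

The following examples, constructed in the appendix, show that the power in (a) and the exceptional set in (b) are needed.

**Proposition 1**

(a) For each $H\in(1/2,1)$ there are bounded stationary ergodic regressors in $\mathbb R^2$ satisfying (V), with $\bar A=\frac12I$, such that for some $c>0$ and all small $\mu$,

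$$\gamma(\mu)\ge-\alpha\mu+c\,\mu^{1/H}/\log^2(1/\mu).$$

(b) For any sequence $\mu_j\to0$ in $(0,1)$ there are stationary ergodic unit regressors in $\mathbb R^2$ satisfying (U) with $H=1/2$, such that $\alpha$ is simple, $0<\alpha\le2/5$, and $\gamma(\mu_j)/\mu_j\to-1/2$.

Thus (1.3) can be conservative even in its leading term, though under (V) this happens only on a set of gains of density zero.

## 3. CONSEQUENCES FOR INPUT SELECTION

We now take $A_k=X_kX_k'$. Then $X_k^1$ is the component of the regressor in the least excited direction, $A_k^{1j}=X_k^1X_k^j$, and $(A_0^2)^{11}=|X_0|^2(X_0^1)^2$.

**Corollary 1**

Suppose that (U) holds and $\alpha$ is simple.

(a) Let $H=1/2$, and for $j\ge2$ let $R^{1j}(k)=\int_{-\pi}^{\pi}e^{ik\omega}f^{1j}(\omega)\,d\omega$ with $f^{1j}$ continuous at zero. Then for most gains

$$\gamma(\mu)=-\alpha\mu+\mu^2\Big[\pi\sum_{j\ge2}f^{1j}(0)-\tfrac12E\big[|X_0|^2(X_0^1)^2\big]\Big]+o(\mu^2). \tag{3.1}$$

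(b) Let $H>1/2$, and for $j\ge2$ let $k^{2-2H}R^{1j}(k)\to b_j$ as $k\to\infty$. Then for most gains

$$\gamma(\mu)=-\alpha\mu+\Gamma(2H-1)\,\mu^{3-2H}\sum_{j\ge2}\frac{b_j}{(\lambda_j-\alpha)^{2H-1}}+o(\mu^{3-2H}). \tag{3.2}$$

With $\le$ in place of equality, both hold without an exceptional set.

**Proof**

In (a), convergence of Poisson integrals at a point of continuity gives $g^{1j}(s)\to2\pi f^{1j}(0)$ as $s\downarrow0$. In (b), comparison with $\int_0^\infty e^{-sx}x^{2H-2}dx$ gives $s^{2H-1}g^{1j}(s)\to2\Gamma(2H-1)b_j$. Apply Theorem 2(b).

∇∇∇

The coefficient for the mean that follows from Huang, Kontoyiannis and Meyn (2002) is the bracket in (3.1) with the extra term $\pi f^{11}(0)$. So, to this order, slow fluctuations of the power in the weakest direction affect the ensemble mean but not the exponent of a single run.

The other modes can also be found. Let $\gamma_1\ge\dots\ge\gamma_N$ be the almost sure exponents of the singular values of $P_n(\mu)$.

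**Corollary 2**

If (U) holds and $\lambda_i$ is simple, then for most gains

$$\gamma_i(\mu)=-\lambda_i\mu+\frac{\mu^2}{2}\Big[\sum_{j\ne i}\operatorname{sgn}(j-i)\,g^{ij}(\mu|\lambda_j-\lambda_i|)-E\big[|X_0|^2(X_0^i)^2\big]\Big]+o(\mu^{3-2H}). \tag{3.3}$$

**Proof**

Since $A_k$ has rank at most one, the $d$th exterior power of $I-\mu A_k$ is $I-\mu B_k$, where $B_k$ is the additive compound of $A_k$. The matrix $B_k$ is linear in $A_k$ and equals $|X_k|^2$ times an orthogonal projection. It therefore satisfies the standing assumptions and (U), and its exponent is $\gamma_1+\dots+\gamma_d$.

If $d=N$ or $\lambda_d<\lambda_{d+1}$, the least eigenvalue $\lambda_1+\dots+\lambda_d$ of $EB_0$ is simple. The only off-diagonal entries in the corresponding row of $B_k$ are $\pm X_k^lX_k^j$ for $l\le d<j$, and the associated gaps are $\lambda_j-\lambda_l$. The corresponding diagonal entry of $B_k^2$ is $|X_k|^2\sum_{l\le d}(X_k^l)^2$. Apply (2.9) for $d=i$ and, if $i>1$, subtract the result for $d=i-1$.

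∇∇∇

Maximizing $\alpha$ remains the first design objective, and (3.1) separates inputs that tie on it. Among inputs covered by Corollary 1(a) with a given distribution of $X_0$, only $\sum_{j\ge2}f^{1j}(0)$ can vary. The best ones to second order have the least power at zero frequency in the products $X_k^1X_k^j$. Independent regressors give $2\pi f^{1j}(0)=E(X_0^1X_0^j)^2$, and need not be best.

For example, let $X_k=(u_k,u_{k-1})'$ with $Eu_0u_1\ne0$, and suppose that (U) holds with $H=1/2$. The covariance eigenvectors are $(1,\pm1)'/\sqrt2$, so $A_k^{12}=\pm\frac12(u_k^2-u_{k-1}^2)$. Its spectral measure contains the factor $|1-e^{i\omega}|^2$, whence $g^{12}(s)=O(s)$. For most gains, the exponent of this filter is therefore lower by

$$\tfrac18\mu^2E(u_1^2-u_0^2)^2+o(\mu^2)$$

than that for independent regressors with the same distribution.

Long memory has the opposite effect. The $b_j$ in (3.2) are nonnegative, and if one is positive the loss of rate is of larger order than $\mu^2$. Since $1/H<3-2H$ for $1/2<H<1$, Proposition 1(a) shows that the loss can be larger still when the covariance has been made a multiple of the identity.

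## 4. CONCLUSIONS

Under (U) and with a simple least eigenvalue, the LMS exponent is given for most small gains by (2.3), up to $o(\mu^{3-2H})$. At the remaining gains convergence is at least as fast, to the same accuracy. Dependence in time enters only through the spectra of the products $X_k^1X_k^j$.

For a repeated least eigenvalue we have bounded the correction but have not found its coefficient, and we do not claim that the logarithmic factor at $H=1/2$ is optimal. Nor have we characterized the inputs that have no exceptional gains. All results concern almost sure rates, which may differ from rates of convergence of moments.

## Appendix

Write $r=|z|$, $\zeta=z/(1-z\alpha)$ and $D=\operatorname{diag}(d_j)$, where

$$d_j=\frac{1-z\lambda_j}{1-z\alpha}=1-\zeta(\lambda_j-\alpha).$$

Define

$$Q_{n,l}=(D-\zeta\tilde A_n)\cdots(D-\zeta\tilde A_{l+1}),\qquad Q_n=Q_{n,0}=(1-z\alpha)^{-n}P_n(z),$$

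$$W_n=-\zeta\sum_{k=1}^nD^{n-k}\tilde A_kD^{k-1},\qquad Y_n=Q_n-D^n-W_n.$$

By Theorem 1, for every $n$,

$$\gamma(z)\le\log|1-z\alpha|+n^{-1}E\log\|Q_n\|. \tag{A.1}$$

### Proof of Lemma 1

In the complex case, for $0\le\lambda\le\lambda_N$ we have $0<|1-z\lambda|\le1$ and

$$\frac{d}{d\lambda}|1-z\lambda|=\frac{r^2\lambda-\operatorname{Re}z}{|1-z\lambda|}\le-\tfrac12r\cos\theta. \tag{A.2}$$

Hence $\|D\|=1$ and $|d_i-d_j|\le\kappa\big||d_i|-|d_j|\big|$, with $\kappa=2/\cos\theta$. In the real case these facts hold with $\kappa=1$. In both cases $\nu=\kappa|\zeta|$.

The entry $W_m^{ij}$ equals $-\zeta\sum_kc_k\tilde A_k^{ij}$, where $c_k=d_i^{m-k}d_j^{k-1}$. The moduli $|c_k|\le1$ are monotone, and $|c_{k+1}-c_k|\le\kappa\big||c_{k+1}|-|c_k|\big|$. If the moduli are nonincreasing, write

$$\sum_{k=1}^mc_k\tilde A_k^{ij}=c_mS_m^{ij}+\sum_{k<m}(c_k-c_{k+1})S_k^{ij}.$$

The coefficients on the right have total modulus at most $\kappa$. If the moduli increase, sum from the other end and use stationarity. In either case, adding over the entries gives

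$$E\|W_m\|^2\le\nu^2V_m^2. \tag{A.3}$$

Split a block of length $2m$ into halves, and use subscripts $a,b$ for quantities formed from the first and second halves. Then $Q_{2m}=Q_bQ_a$ and $W_{2m}=D^mW_a+W_bD^m$, so

$$Y_{2m}=D^mY_a+Y_bD^m+(W_b+Y_b)(W_a+Y_a).$$

With $x=\|W\|$ and $y=\|Y\|$ this yields

$$1+\|Y_{2m}\|\le(1+y_a)(1+y_b)\Big(1+x_ax_b+\frac{x_by_a}{1+y_a}+\frac{x_ay_b}{1+y_b}\Big).$$

Let $h_m=E\log(1+\|Y_m\|)$, so that $h_1=0$. Take logarithms and expectations. Using $(y/(1+y))^2\le\log(1+y)$, the Cauchy–Schwarz inequality and (A.3), we get

$$h_{2m}\le2h_m+\nu^2V_m^2+2\nu V_m\sqrt{h_m}\le\big(\sqrt{2h_m}+\nu V_m\big)^2.$$

Thus $\sqrt{h_{2m}/(2m)}\le\sqrt{h_m/m}+\nu V_m/\sqrt{2m}$. By induction, $h_n/n$ is at most the last term of (2.2). Finally,

$$\log\|Q_n\|\le\|W_n\|+\log(1+\|Y_n\|),$$

and (A.1) and (A.3) give the result.

### Proof of Lemma 2

Fix $T\ge1$ and put

$$n=\lceil T/r\rceil,\qquad \sigma^2=r^{2-2H},\qquad \Xi=r\max_{k\le n}\|S_k\|.$$

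Constants $c,C_0$ depend on the process and on $\theta$ but not on $T$. Constants $C$ may also depend on $T$. Limits are taken as $r\to0$ with $T$ fixed, and all estimates are uniform in $\arg z$.

Note that $\sigma^2\ge r$. By (U), $\Xi^2/\sigma^2$ is uniformly integrable. Hence $\Xi\to0$ in probability and

$$E[\Xi^2\min(1,\Xi)]=o(\sigma^2). \tag{A.4}$$

By (A.2) and the simplicity of $\alpha$,

$$|1-d_j|\le C_0r,\qquad |d_j|\le1-cr\qquad(j\ge2). \tag{A.5}$$

Take $T$ so large that $e^{-cT}\le1/2$.

*Step 1. Pathwise bounds.* Since $\|A_k\|\le\operatorname{tr}A_k$,

$$r\sum_{k\le n}(1+\|A_k\|)\le C(1+\Xi). \tag{A.6}$$

The $k$th factor of $Q_n$ differs from $I$ by at most $Cr(1+\|A_k\|)$, so $\log\|Q_{n,l}\|\le C(1+\Xi)$. Summation by parts as in Lemma 1 gives $\|W_l\|\le C\Xi$ for $l\le n$. The second-order term

$$Z=-\zeta\sum_{l=1}^nD^{n-l}\tilde A_lW_{l-1}$$

therefore satisfies $\|Z\|\le C\Xi(1+\Xi)$.

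Telescoping gives

$$\Delta_l:=Q_{n,l}-D^{n-l}=-\zeta\sum_{k=l+1}^nQ_{n,k}\tilde A_kD^{k-1-l}. \tag{A.7}$$

On $\{\Xi\le1\}$, the factors on either side of $\tilde A_k$ are bounded by $C$ and, by (A.6), have total variation in $k$ at most $C$. Summation by parts then bounds $\Delta_l$. Together with the one-step recursions, this gives on that event

$$\|\Delta_l\|+\|Y_n\|\le C\Xi,\qquad \|\Delta_l-\Delta_{l-1}\|+\|W_l-W_{l-1}\|\le Cr(1+\|A_l\|). \tag{A.8}$$

*Step 2. The remainder.* Taking $l=0$ in (A.7) gives the first identity below. Substituting (A.7) into it and exchanging the sums gives $Y_n=-\zeta\sum_lQ_{n,l}\tilde A_lW_{l-1}$, and hence the second:

$$Y_n=-\zeta\sum_{l=1}^n\Delta_l\tilde A_lD^{l-1},\qquad Y_n-Z=-\zeta\sum_{l=1}^n\Delta_l\tilde A_lW_{l-1}. \tag{A.9}$$

Divide $\{1,\dots,n\}$ into consecutive blocks $B$ of fixed length $m$, the last possibly shorter. Set

$$\eta=r\sum_B\Big\|\sum_{l\in B}\tilde A_l\Big\|,\qquad \beta=r\sum_{l\le n}(1+\|A_l\|)^2.$$

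In (A.9), replace the factors on either side of $\tilde A_l$ by their values at the first index of the block. The changes are controlled by (A.8) and by

$$r^2\sum_B\Big(\sum_{l\in B}(1+\|A_l\|)\Big)^2\le mr\beta.$$

On $\{\Xi\le1\}$ we obtain, with $C$ independent of $m$,

$$\|Y_n\|\le C(\Xi\eta+mr\beta),\qquad \|Y_n-Z\|\le C\Xi(\Xi\eta+mr\beta).$$

The variables $\beta$ are bounded multiples of averages of identically distributed integrable variables, so they are uniformly integrable. Hence $mrE[\Xi\beta;\Xi\le1]=o(r)=o(\sigma^2)$.

Also, $\eta\le C$ on $\{\Xi\le1\}$, and (V) gives $E\eta\le Cm^{H-1}+o(1)$. For any $K$, therefore,

$$E[\Xi^2\eta;\Xi\le1]\le K\sigma^2\big(Cm^{H-1}+o(1)\big)+CE[\Xi^2;\Xi^2>K\sigma^2].$$

Divide by $\sigma^2$ and let $r\to0$, then $m\to\infty$, then $K\to\infty$. This proves

$$E\big[\Xi\|Y_n\|+\|Y_n-Z\|;\ \Xi\le1\big]=o(\sigma^2). \tag{A.10}$$

*Step 3. Covariance estimates.* Fix $j\ge2$. Write $d=d_j$, $R=R^{1j}$ and $g=g^{1j}$, and let $F$ be the symmetric spectral measure of $R$. By summation by parts and (A.5), for every $l$,

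$$\Big\|\sum_{k=1}^ld^{k-1}\tilde A_k^{1j}\Big\|_{L^2}\le|d|^{l-1}V_l+|1-d|\sum_{k\ge1}|d|^{k-1}V_k\le C_0r^{-H}.$$

Reversing the weights does not change this norm. Taking $l=n$, and also letting $l\to\infty$, we find

$$E|W_n^{1j}|^2+E|W_n^{j1}|^2\le C_0\sigma^2,\qquad \int\frac{dF(\omega)}{|1-de^{\pm i\omega}|^2}\le C_0r^{-2H}. \tag{A.11}$$

The same argument applies to $d=e^{-s}$ with $r=|s|$, for small $s$ in any sector. For such $d$,

$$g(s)=\int\frac{(1-d^2)\,dF(\omega)}{(1-de^{i\omega})(1-de^{-i\omega})},$$

so $g(s)=O(|s|^{1-2H})$ by the Cauchy–Schwarz inequality. This proves the assertion about $\Phi+\alpha z$. Cauchy's estimate in a slightly larger sector gives $dg/ds=O(|s|^{-2H})$.

For $d=d_j=e^{-s}$ we have $s=(\lambda_j-\alpha)z+O(r^2)$. Therefore

$$\sum_{k\ge1}d^{k-1}R(k)=\frac{g(s)-R(0)}{2d}=\tfrac12\big[g((\lambda_j-\alpha)z)-R(0)\big]+O(r^{2-2H}). \tag{A.12}$$

Moreover, the identity $\sum_{k\ge1}\min(k,n)x^{k-1}=(1-x^n)/(1-x)^2$ and (A.11) give

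$$\Big|\sum_{k\ge1}\min(k,n)d^{k-1}R(k)\Big|\le C_0r^{-2H}. \tag{A.13}$$

Now let $L=W_n^{11}+Z^{11}-\frac12(W_n^{11})^2$. Since $d_1=1$,

$$Z^{11}=\zeta^2\sum_{j=1}^N\sum_{k<l}d_j^{\,l-k-1}\tilde A_l^{1j}\tilde A_k^{1j}.$$

The terms with $j=1$ cancel the cross terms of $\frac12(W_n^{11})^2$. Thus

$$EL=\zeta^2\Big[\sum_{j\ge2}\sum_{k=1}^{n-1}(n-k)d_j^{k-1}R^{1j}(k)-\frac n2R^{11}(0)\Big].$$

Use (A.12), (A.13), $\zeta^2=z^2(1+O(r))$, and $\alpha^2+\sum_{j\ge1}R^{1j}(0)=E(A_0^2)^{11}$. The result is

$$\big|\log(1-z\alpha)+n^{-1}EL-\Phi(z)\big|\le C_0\sigma^2/n+O(r^{4-2H}). \tag{A.14}$$

*Step 4. The norm.* By (A.8), we may fix $\epsilon\in(0,1]$, depending on $T$, so that $\|Q_n-D^n\|\le1/8$ on $\{\Xi\le\epsilon\}$. On this event $a=|Q_n^{11}|\ge7/8$, and the block of $Q_n$ with indices $2,\dots,N$ has norm at most $5/8$. With $b^2=\sum_{j\ge2}(|Q_n^{1j}|^2+|Q_n^{j1}|^2)$,

$$\|Q_n\|\le\left\|\begin{pmatrix}a&b\\ b&5/8\end{pmatrix}\right\|\le a+4b^2.$$

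Hence $\log\|Q_n\|\le\log a+5b^2$.

For $|u|\le1/8$ we have $\log|1+u|\le\operatorname{Re}(u-u^2/2)+|u|^3$. Taking $u=W_n^{11}+Y_n^{11}$ gives, on $\{\Xi\le\epsilon\}$,

$$\log\|Q_n\|\le\operatorname{Re}L+10\sum_{j\ge2}\big(|W_n^{1j}|^2+|W_n^{j1}|^2\big)+C\big(\Xi^3+\Xi\|Y_n\|+\|Y_n-Z\|\big).$$

On $\{\Xi>\epsilon\}$, Step 1 gives $\log\|Q_n\|\le\operatorname{Re}L+C\Xi^2$. By (A.4), (A.10) and (A.11),

$$E\log\|Q_n\|\le\operatorname{Re}EL+C_0\sigma^2+o(\sigma^2).$$

With (A.1) and (A.14) this yields

$$\gamma(z)\le\operatorname{Re}\Phi(z)+\big(C_0/T+o(1)\big)r^{3-2H}.$$

Since $T$ is arbitrarily large and $C_0$ does not depend on it, (2.4) follows.

### Proof of Lemma 3

The function $\log\|P_n(z)\|$ is subharmonic and is at most $|z|\sum_{k\le n}\|A_k\|$. By Fatou's lemma and Fubini's theorem, $n^{-1}E\log\|P_n(z)\|$ is subharmonic. Along $n=2^J$ these functions decrease to $\gamma$, and $\gamma(0)=0$. So $\gamma$ is subharmonic and locally integrable in the plane.

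*Step 1. A rough bound for $\operatorname{Re}z\ge0$.* This step is the block argument of Bitmead, Anderson and Ng (1984). With $\tau=\sum_{k\le m}\|A_k\|$, we claim that

$$\log\|P_m(z)\|+m\alpha\operatorname{Re}z\le r\|S_m\|+\tfrac12(rm\lambda_N)^2+2(r\tau)^2.$$

If $r\tau\le1$, then $P_m(z)$ differs from $I-zm\bar A-zS_m$ by at most $e^{r\tau}-1-r\tau\le(r\tau)^2$. The claim then follows from $|1-u|\le1-\operatorname{Re}u+|u|^2/2$ and $\log x\le x-1$. If $r\tau>1$, it follows from $\log\|P_m\|\le r\tau$ and $m\alpha\le\tau+\|S_m\|$.

Take expectations, divide by $m$, and choose $m=\lceil r^{-1/(2-H)}\rceil$. For $r\le1$ this gives

$$\gamma(z)+\alpha\operatorname{Re}z\le C(rm^{H-1}+r^2m)\le Cr^{q_0}. \tag{A.15}$$

*Step 2. A rough bound from below.* Carleman's formula (Levin (1964), Chapter V) states that, for a polynomial $p(z)=1+p_1z+\cdots$, the quantity

$$\frac1{\pi r}\int_{-\pi/2}^{\pi/2}\log|p(re^{i\varphi})|\cos\varphi\,d\varphi+\frac1{2\pi}\int_0^r\Big(\frac1{y^2}-\frac1{r^2}\Big)\log|p(iy)p(-iy)|\,dy-\frac{\operatorname{Re}p_1}{2}$$

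equals $\sum(|a|^{-2}-r^{-2})\operatorname{Re}a$, summed over the zeros $a$ with $|a|<r$ and $\operatorname{Re}a>0$. In particular it is nonnegative.

Take $p=P_n^{11}$. Then $p_1=-\sum_{k\le n}A_k^{11}$ and $|p|\le\|P_n\|$. Symmetry of $A_k$ gives $\|I\pm iyA_k\|^2=1+y^2\|A_k\|^2$, so

$$\log|p(iy)p(-iy)|\le y^2\sum_{k\le n}\|A_k\|^2.$$

Take expectations, divide by $n$, and let $n=2^J\to\infty$ by monotone convergence. We obtain

$$\int_{-\pi/2}^{\pi/2}\big[\gamma(re^{i\varphi})+\alpha r\cos\varphi\big]\cos\varphi\,d\varphi\ge-\tfrac12r^2E\|A_0\|^2.$$

The positive part of the integrand is $O(r^{q_0})$ by (A.15), so the integral of its modulus is $O(r^{q_0})$. Hence $w=\gamma-\operatorname{Re}\Psi$, which is subharmonic for $\operatorname{Re}z>0$, satisfies

$$\int_{-\theta}^{\theta}|w(re^{i\varphi})|\,d\varphi=O(r^{q_0})\qquad(r\to0) \tag{A.16}$$

for every $\theta<\pi/2$.

*Step 3. Improvement of the lower bound.* Fix $1<\rho<q_0$ and $\pi/(2\rho)<\theta<\pi/2$. Since $q_0\le4/3$, we have $\pi/(2\rho)>3\pi/8$. Let $\chi$ be the convolution of $\cos(\rho\varphi)\mathbf 1_{|\varphi|\le\pi/(2\rho)}$ with a smooth probability density concentrated near zero. If the density is concentrated enough, $\chi\ge0$ is supported in $(-\theta,\theta)$ and is positive on $[-1/5,1/5]$. Also $\chi_{\varphi\varphi}+\rho^2\chi\ge0$, since before smoothing this expression is a sum of two positive point masses.

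For $t<\log3\mu$ put $M(t)=\int w(e^{t+i\varphi})\chi(\varphi)\,d\varphi$. Subharmonicity and (2.5) give, in the sense of distributions,

$$M_{tt}-\rho^2M\ge-\int w\,(\chi_{\varphi\varphi}+\rho^2\chi)\,d\varphi\ge-\varepsilon e^{qt}\rho^2\!\int\chi.$$

Let $c_1=\rho^2\int\chi/(q^2-\rho^2)$ and $\hat M=M+c_1\varepsilon e^{qt}$. Then $\hat M_{tt}\ge\rho^2\hat M$. Equivalently, $e^{\rho t}\hat M$ agrees almost everywhere with a convex function of $x=e^{2\rho t}$. By (A.16) and $\rho<q_0$, this convex function is $o(x)$ as $x\to0$, so it is nonnegative. Hence

$$M(t)\ge-c_1\varepsilon e^{qt}\quad\text{for almost every }t<\log3\mu.$$

Together with (2.5), this gives a point $z_0$ such that

$$1.4\mu\le|z_0|\le1.6\mu,\qquad|\arg z_0|\le1/5,\qquad w(z_0)\ge-C\varepsilon\mu^q,$$

where $C$ depends only on $H$ and $q$. In particular $|z_0-3\mu/2|\le\mu/2$.

*Step 4. Restriction to real gains.* The disc $|z-3\mu/2|<\mu$ lies in the region of (2.5). There $u=\varepsilon(3\mu)^q-w$ is nonnegative and superharmonic, and $u(z_0)\le C\varepsilon\mu^q$. Translate and rescale this disc to the unit disc. Then $[\mu,2\mu]$ becomes $[-1/2,1/2]$, and $|z_0|\le1/2$.

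By the Riesz decomposition (Ransford (1995)), $u$ is the sum of a nonnegative harmonic function and the integral, against a positive measure in $a$, of the Green function

$$G(z,a)=\tfrac12\log\Big(1+\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}\Big).$$

By Harnack's inequality, the harmonic part on $[-1/2,1/2]$ is at most nine times its value at $z_0$. The formula for $G$ gives, with absolute constants,

$$\int_{-1/2}^{1/2}G(x,a)\,dx\le C_1(1-|a|)\le C_2G(z_0,a).$$

For $|a|\le3/4$ the first inequality uses only the integrability of the logarithm. It follows that $\int_{-1/2}^{1/2}u\,dx\le Cu(z_0)$. Since $|w|\le u+\varepsilon(3\mu)^q$, this proves (2.6).

### Proof of Proposition 1

(a) For $j\ge1$ put $m_j=2^j$ and $b_j=m_j^{H-1}$. A word of type $j$ consists of $m_j$ repetitions of the pair

$$\sqrt{1+b_j}\,x,\qquad\sqrt{1-b_j}\,x_\perp,$$

where $x$ is a uniformly distributed unit vector and $x_\perp$ is its rotation through a right angle. Concatenate independent words, choosing type $j$ with probability proportional to $j^{-2}/m_j$. The mean length is finite, so there is a stationary ergodic version. It spends a fraction $p_j$, proportional to $j^{-2}$, of its time in words of type $j$. By rotational symmetry $\bar A=\frac12I$.

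A complete pair adds $b_j(xx'-x_\perp x_\perp')$ to $S_n$, and at most two pairs are incomplete. Given the types and positions of the words, these matrices have mean zero and are independent between words. Hence

$$E\|S_n\|^2\le C+Cn\sum_jp_jb_j^2\min(m_j,n)\le Cn^{2H}.$$

For $\mu<1/2$, the product over a word of type $j$ is symmetric, with uniformly distributed axes and eigenvalues $s_{j,\pm}=(1-\mu\pm\mu b_j)^{m_j}$. By rotational symmetry, the increments of $\log|v_k|$ over successive complete words are independent and identically distributed. Given type $j$, their mean is

$$\frac1{4\pi}\int_0^{2\pi}\log\big(s_{j,+}^2\cos^2\varphi+s_{j,-}^2\sin^2\varphi\big)\,d\varphi=\log\frac{s_{j,+}+s_{j,-}}2.$$

Since $\frac12\log(s_{j,+}/s_{j,-})\ge\mu m_jb_j$, the law of large numbers gives

$$\gamma(\mu)\ge\sum_j\frac{p_j}{2m_j}\log\frac{s_{j,+}+s_{j,-}}2\ge-\frac\mu2-C\mu^2+\sum_j\frac{p_j}{2m_j}\log\cosh(\mu m_j^H).$$

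All terms of the last sum are nonnegative. Keep one with $m_j$ within a factor of two of $\mu^{-1/H}$. It is at least $c\mu^{1/H}/\log^2(1/\mu)$, which dominates $\mu^2$.

(b) We use rare rotations to cancel the difference between the modes, a device familiar from Bochi (2002).

First fix $\mu\in(0,1)$. We claim that there is a length $\ell$ with the following property: for every real $2\times2$ matrix $B$, some word of $\ell$ unit vectors has a product $\Pi$ with $\operatorname{tr}(B\Pi)=0$.

We may assume $\|B\|=1$. Let $O_t$ be rotation through $t$, and let $e_1,e_2$ be the standard basis. Take $x_k=O_{t_0+kt/\ell}\,e_1$ for $1\le k\le\ell$, where $0\le t\le3\pi$. With $\Lambda=\operatorname{diag}(1-\mu,1)$,

$$\Pi=O_{t_0+t}\,(\Lambda O_{-t/\ell})^\ell\,O_{-t_0}.$$

The matrix $\Lambda O_{-t/\ell}$ has determinant $1-\mu$ and trace $(2-\mu)\cos(t/\ell)$. Its eigenvalues are therefore $1+O(\ell^{-2})$ and $1-\mu+O(\ell^{-2})$, and its $\ell$th power tends to $e_2e_2'$ uniformly in $t$. So for a large $\ell$ independent of $B$, $\operatorname{tr}(B\Pi)$ differs by less than one from

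$$(O_{t_0}e_2)'B\,(O_{t_0+t}e_2).$$

Choose $t_0$ and $t\in[0,2\pi]$ to make this expression $1$. At $t+\pi$ it is $-1$, and the claim follows by continuity.

Let $\ell_j$ be such a length for $\mu_j$. Start with the word $w_1=(e_1,e_2,e_2)$. Form $w_{j+1}$ by repeating $w_j$ many times and then replacing the first $\ell_j$ letters, so that the product over $w_{j+1}$ at gain $\mu_j$ has trace zero. Let $L_j$ be the length of $w_j$. The fraction $\epsilon_j=\ell_j/L_{j+1}$ can be made as small as we wish at each stage, and we require $\sum_j\sqrt{\ell_j\epsilon_j}\le1/15$.

Let $X^{(j)}$ be the periodic extension of $w_j$, with uniformly distributed phases that are compatible modulo the $L_j$. Then $P(X_0^{(j+1)}\ne X_0^{(j)})\le\epsilon_j$, so each coordinate is almost surely eventually constant in $j$. The limit $X$ is a factor of the odometer formed by the phases, and is therefore stationary and ergodic. Its covariance is within $1/15$ of $\operatorname{diag}(1/3,2/3)$, so $\alpha$ is simple and $0<\alpha\le2/5$.

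The square of a traceless $2\times2$ matrix is a multiple of $I$, and every factor has determinant $1-\mu_j$. Thus $X^{(j+1)}$ has exponent $\frac12\log(1-\mu_j)$ at gain $\mu_j$. Choose $n_j$ so that, for this process,

$$n_j^{-1}E\log\|P_{n_j}(\mu_j)\|\le\tfrac12\log(1-\mu_j)+\mu_j^2.$$

Require of the later stages that $n_j\sum_{i>j}\epsilon_i\le\mu_j$. Since $n^{-1}\log\|P_n(\mu_j)\|$ always lies in $[\log(1-\mu_j),0]$, passing to $X$ changes the left side by $O(\mu_j^2)$. Theorem 1 gives $\gamma(\mu_j)\le-\mu_j/2+O(\mu_j^2)$, and the determinant gives $\gamma(\mu_j)\ge\frac12\log(1-\mu_j)$. So $\gamma(\mu_j)/\mu_j\to-1/2$.

It remains to check (U). Let $K_{j,m}$ be the largest norm of a partial sum, up to time $m$, of $\tilde A_k^{(j+1)}-\tilde A_k^{(j)}$. Before centring, this difference has norm at most one and vanishes at all but at most $\ell_j$ places in each period. After centring, it sums to zero over a period. Hence $K_{j,m}\le2\ell_j$ and $EK_{j,m}\le2m\epsilon_j$, so

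$$m^{-1/2}\|K_{j,m}\|_{L^2}\le2\min\big(\ell_j/\sqrt m,\ \sqrt{\ell_j\epsilon_j}\big).$$

The partial sums of $\tilde A^{(1)}_k$ are bounded. Summing over $j$ by dominated convergence shows that $m^{-1}\max_{k\le m}\|S_k\|^2\to0$ in $L^1$. This implies (U) with $H=1/2$.
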